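# Stochastic Approximations and Tame Differential Inclusions: Speed of Convergence

Claude

*Autonomous unpublished manuscript*

Benaïm, Hofbauer, and Sorin deduce the convergence of adaptive procedures in games from Lyapunov inequalities for differential inclusions. They leave open the speed of convergence and the convergence to smaller sets. We answer both questions when the inclusion and the Lyapunov function are semialgebraic or, more generally, tame. The correspondence need only be upper semicontinuous and the Lyapunov function continuous. Every Lyapunov inequality then survives a perturbation of size $\delta$ with an error $\delta^\theta$. Hence exponential decay in continuous time gives a polynomial speed in discrete time, and, for steps $1/n$, every continuous tame function that is nonincreasing along solutions converges along the process. For polyhedral averaging dynamics in dimension $d\ge3$, the worst-case exponent is exactly $1/(d-1)$ without noise and $1/d$ with noise. Without a tame Lyapunov function, an exponentially stable semialgebraic inclusion can have approximations that converge only logarithmically.

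*Key words:* stochastic approximation; differential inclusions; speed of convergence; o-minimal structures; approachability; fictitious play

*MSC subject classification:* 62L20, 34A60, 91A26, 14P10

## 1. Introduction

Many adaptive procedures generate a sequence in $\mathbb R^m$ satisfying

$$X_{n+1}-X_n\in a_{n+1}\,[M(X_n)+U_{n+1}],\tag{1}$$

where $M$ is a correspondence, $a_n$ a vanishing step, and $U_n$ a noise. Benaïm, Hofbauer, and Sorin [4] related its limit set to the differential inclusion

$$\dot{\mathbf x}\in M(\mathbf x).\tag{2}$$

In [5], referred to below as BHS II, they turned this relation into a method for games. One proves an inequality such as $\dot V\le -V$ along the solutions of (2) and concludes that $V(X_n)\to0$. The passage from (2) to (1) rests on compactness and loses all quantitative information. BHS II closes with two open questions: the speed of convergence, and the convergence to a subset of the approachable set.

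When $V$ is smooth, a Taylor expansion gives a speed. When $M$ is Lipschitz, Gronwall's lemma does (see Benaïm [3] for vector fields). For best replies and similar rules neither tool is available, and the known bounds concern particular algorithms.

- For fictitious play in a matrix game, Shapiro [19] extracted from Robinson's proof [18] the speed $n^{-1/d}$, where $d$ is the dimension of the product of the two simplices. The exponent must deteriorate with the dimension (Daskalakis and Pan [10], Abernethy et al. [1]).
- For fictitious play in monotone variational inequalities, Hough [16] proved convergence, obtained speeds on strongly convex sets, and left the general case open. Harks [14] obtains speeds on polytopes under assumptions that go beyond monotonicity.
- For the subgradient method on tame functions, the qualitative theory of Davis et al. [11] was refined by Lai and Song [17] and by Chzhen and Schechtman [8]. These two papers treat the deterministic method, using Lipschitz stratifications and the projection formula for subgradients.

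We show that no such special structure is needed. If $M$ and $V$ are tame, for instance semialgebraic, the continuous-time inequality alone implies a polynomial bound in discrete time. There are three main results.

(A) *Transfer principle* (Theorem 3.1). An inequality $\dot V\le-W$ for the solutions of (2) holds in integrated form for its $\delta$-approximate solutions, with an error $\delta^\theta$ per unit of time.

(B) *Speed and convergence to a subset* (Theorems 4.4 and 4.5). If $V\ge0$ and $\dot V\le-\lambda V$, then $V(X_n)=O(n^{-\gamma})$ for some $\gamma>0$. If only $\dot V\le0$ and the steps are of order $1/n$, then $V(X_n)$ converges.

(C) *Exact exponents* (Theorem 6.2). For time averages driven by a polyhedral rule in dimension $d\ge 3$, with a piecewise affine $V$, the best universal exponent is $1/(d-1)$ without noise and $1/d$ with noise.

Two ideas come from earlier work. That an inequality need only be tested on velocities tangent to strata is familiar from control on stratified domains (Bressan and Hong [7], Barles and Chasseigne [2]). The induction on nested time scales is modeled on Robinson's, with the dimension of a set in place of the number of moves.

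Section 2 describes the framework, and §3 proves the transfer principle. Section 4 deals with discrete processes, and §5 applies the results to approachability and fictitious play. The polyhedral case is solved in §6. Section 7 shows that tameness cannot be dropped for either $V$ or $M$.

## 2. General framework and previous results

Fix a polynomially bounded o-minimal structure on the real field, and call its sets *tame*. A map or correspondence is tame if its graph is. The reader may take "tame" to mean semialgebraic. Globally subanalytic sets are another example; they allow analytic functions restricted to compact boxes. We use only the following facts (van den Dries [12], van den Dries and Miller [13]), with the conventions $\dim\varnothing=-1$ and $d(x,\varnothing)=+\infty$.

**Property 1.** A set defined from tame sets by a first-order formula is tame. This covers closures, convex hulls, tangent bundles, and differentials. A tame set and its closure have the same dimension. A tame correspondence with nonempty values has a tame selection. A continuous tame function on a closed set has a continuous tame extension to $\mathbb R^m$.

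**Property 2.** Let finitely many tame maps be given on a nonempty tame set $Z$ of dimension $j$. There is a tame set $S$, open in $Z$, with $\dim(Z\setminus S)<j$, such that $S$ is a $C^2$ submanifold of dimension $j$ on which these maps are $C^2$.

**Property 3.**

(i) If $g:(0,1)\to(0,\infty)$ is tame, there is $p$ such that $g(\varepsilon)>\varepsilon^p$ for all small $\varepsilon$.

(ii) If $f,g$ are continuous and tame on a compact set and $\{f=0\}\subset\{g=0\}$, then $|g|\le C|f|^\kappa$ for some $C$ and $\kappa\in(0,1]$. In particular, continuous tame functions are Hölder on compact sets.

**Hypothesis 2.1 (Standing assumptions).** *The correspondence $M$ has convex values, and its graph is nonempty, compact, and tame.*

We write $K=\{x:M(x)\ne\varnothing\}$ and $R=1+\max\{\|v\|:v\in M(K)\}$. A tame correspondence satisfying the standing assumptions of BHS II satisfies Hypothesis 2.1 once restricted to a closed ball. Bounded processes are therefore covered.

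**Definition 2.2.** Two continuous tame functions $V,W$ on $K$ form a *Lyapunov pair* if $K$ has a finite partition into tame pieces such that

$$V(\mathbf x(t))-V(\mathbf x(0))+\int_0^tW(\mathbf x(u))\,du\le0$$

for every $C^1$ solution $\mathbf x$ of (2) on $[0,t]$ that stays in one piece. A continuous tame function $V\ge0$ is an *exponential Lyapunov function of rate $\lambda>0$* if, for some such partition, $e^{\lambda t}V(\mathbf x(t))$ is nonincreasing along these solutions.

This asks less than an inequality along all solutions. We extend $V$ and $W$ to continuous tame functions on $\mathbb R^m$, in any way.

**Definition 2.3.** A *$\delta$-solution* of (2) is an absolutely continuous path $\mathbf y$ such that, for almost every $t$, there are $x\in K$ and $v\in M(x)$ with $\|\mathbf y(t)-x\|\le\delta$ and $\|\dot{\mathbf y}(t)-v\|\le\delta$.

For $\delta\le1$, such a path is $R$-Lipschitz and stays within $\delta$ of $K$. Below, $C$ and $c$ denote positive constants that may change from line to line.

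## 3. The transfer principle

Let $(V,W)$ be a Lyapunov pair. The *defect* of a path $\mathbf y$ on $[s,t]$ is

$$D(s,t)=V(\mathbf y(t))-V(\mathbf y(s))+\int_s^tW(\mathbf y(u))\,du .$$

It is additive over consecutive intervals.

**Theorem 3.1.** *There exist $\theta\in(0,1]$ and $\delta_0>0$ such that, for $0<\delta\le\delta_0$, every $\delta$-solution on $[s,t]$ satisfies*

$$D(s,t)\le\delta^\theta(1+t-s).$$

We do not compare $\mathbf y$ with a true solution. Instead, we prove the bound for paths that avoid a set $Z$, and then lower the dimension of $Z$ until it is empty.

### 3.1. Tangents and chords

**Lemma 3.2.** *Let $Z\subset K$ be nonempty, compact, and tame. There is a compact tame $Z'\subset Z$ with $\dim Z'<\dim Z$ such that $S=Z\setminus Z'$ is a $C^2$ submanifold, $V|_S$ is $C^2$, and*

$$d(V|_S)(z)\,v+W(z)\le0\qquad\text{for all }z\in S,\ v\in M(z)\cap T_zS.\tag{3}$$

*Proof.* Let $j=\dim Z$. Apply Property 2 to $V$ and to the indicator functions of the pieces in Definition 2.2. This gives a manifold $S_0$, each connected component of which lies in one piece. Let $B$ be the tame set of points $z\in S_0$ at which (3) fails for some $v\in M(z)\cap T_zS_0$. Choose such a vector $v(z)$ tamely.

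Suppose that $\dim B=j$. By Property 2, $B$ contains a nonempty $j$-dimensional submanifold $O$ on which $v(\cdot)$ is $C^2$. Then $O$ is open in $S_0$, so $v(\cdot)$ is a vector field tangent to $O$. A local integral curve (a constant curve if $j=0$) is a $C^1$ solution of (2) that stays in one piece. Along it $\frac d{dt}V+W>0$, which contradicts Definition 2.2.

Hence $\dim B<j$, and we take $Z'=(Z\setminus S_0)\cup\overline B$. □

For $z\in K$ and $\tau>0$, let $M_\tau(z)$ be the convex hull of the union of the sets $M(x)$ with $\|x-z\|\le(R+2)\tau$. It is compact and depends tamely on $(z,\tau)$.

**Lemma 3.3.** *Let $Z,Z'$ be as in Lemma 3.2. For every large integer $p$ and every small $\varepsilon>0$, the following holds with $\tau=\varepsilon^p$. If $z,z'\in Z$, $t\in[0,\tau]$, and $v\in M_\tau(z)$ satisfy*

$$d(z,Z')\ge\varepsilon/2,\qquad\|z'-z-tv\|\le3\tau^2,\tag{4}$$

*then*

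$$V(z')-V(z)+tW(z)\le\varepsilon\tau/8.\tag{5}$$

*Proof.* Fix $\varepsilon$. We first show that (4) implies (5) for all small enough $\tau$. If not, there are $\tau_i\to0$ and $(z_i,z_i',t_i,v_i)$ satisfying (4) and violating (5). Along a subsequence,

$$z_i\to z,\qquad z_i'\to z,\qquad t_i/\tau_i\to s\in[0,1],\qquad v_i\to v.$$

Here $z\in S$, because $d(z,Z')\ge\varepsilon/2$. Also $v\in M(z)$, because $M$ is upper semicontinuous and $M(z)$ is compact and convex.

For large $i$, both $z_i$ and $z_i'$ lie in $S$, and $(z_i'-z_i)/\tau_i\to sv$. Since $S$ and $V|_S$ are $C^1$, we get $sv\in T_zS$ and

$$\frac{V(z_i')-V(z_i)+t_iW(z_i)}{\tau_i}\longrightarrow d(V|_S)(z)(sv)+sW(z).$$

This limit is zero if $s=0$, and nonpositive by (3) if $s>0$. Yet every term exceeds $\varepsilon/8$, a contradiction.

Let $g(\varepsilon)$ be the supremum of the $r\le1$ such that (4) implies (5) for all $\tau\in(0,r)$. The function $g$ is positive, and it is tame by Property 1. Property 3(i) concludes. □

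### 3.2. Induction on the dimension

Call a compact tame set $Z\subset K$ *good* if there is an integer $k\ge1$ with the following property for all small $\varepsilon$:

> On an interval of length at most 1, every $\varepsilon^k$-solution that stays at distance at least $\varepsilon$ from $Z$ has defect at most $\varepsilon$.

**Proposition 3.4.** *If $Z$ is nonempty and good, then the set $Z'$ of Lemma 3.2 is good.*

*Proof.* Let $k$ be the integer attached to $Z$. Put

$$\tau=\varepsilon^p,\qquad\eta=\tau^q,\qquad\delta=\eta^k .$$

Choose the integers $p,q\ge2$ so large that, for small $\varepsilon$, Lemma 3.3 applies and, on the 1-neighborhood of $K$,

$$|W(y)-W(y')|\le\varepsilon/8\ \text{ if }\|y-y'\|\le(R+1)\tau,\qquad |V(y)-V(y')|\le\tau^2\ \text{ if }\|y-y'\|\le\eta.\tag{6}$$

This is possible because $V$ and $W$ are Hölder there. Note that $\delta\le\eta\le\tau^2$.

Let $\mathbf y$ be a $\delta$-solution on an interval of length at most 1, staying at distance at least $\varepsilon$ from $Z'$. Cut the interval into at most $2/\tau$ windows of length at most $\tau$, and consider one window $[a,b]$.

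If $d(\mathbf y,Z)>\eta$ on $[a,b]$, then $D(a,b)\le\eta$ because $Z$ is good.

Otherwise, let $t_1\le t_2$ be the first and last times in $[a,b]$ at which $d(\mathbf y,Z)\le\eta$. Each of $[a,t_1]$ and $[t_2,b]$ is either a point or an interval on which $d(\mathbf y,Z)\ge\eta$. Therefore

$$D(a,t_1)+D(t_2,b)\le2\eta .$$

Let $z,z'$ be points of $Z$ nearest to $\mathbf y(t_1),\mathbf y(t_2)$. Then $d(z,Z')\ge\varepsilon-\eta\ge\varepsilon/2$. On the window, $\|\mathbf y-z\|\le(R+1)\tau$, so $\dot{\mathbf y}$ is almost everywhere within $\delta$ of the convex set $M_\tau(z)$. Averaging over $[t_1,t_2]$ gives $v\in M_\tau(z)$ with

$$\|z'-z-(t_2-t_1)v\|\le2\eta+\delta\le3\tau^2 .$$

By Lemma 3.3 and (6),

$$D(t_1,t_2)\le\varepsilon\tau/8+2\tau^2+\varepsilon\tau/8 .$$

In both cases $D(a,b)\le4\tau^2+\varepsilon\tau/4$. The total defect is at most $8\tau+\varepsilon/2$, which is at most $\varepsilon$ for small $\varepsilon$. Thus $Z'$ is good, with the integer $pqk$. □

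*Proof of Theorem 3.1.* The set $K$ is good with $k=2$, since no $\varepsilon^2$-solution on a nontrivial interval stays at distance $\varepsilon$ from $K$. After at most $m+1$ applications of Proposition 3.4, the empty set is good, with some integer $k$. Take $\theta=1/k$ and cut $[s,t]$ into at most $1+t-s$ intervals of length at most 1. □

## 4. Discrete stochastic approximations

Write (1) as $X_{n+1}-X_n=a_{n+1}(v_n+U_{n+1})$, with $X_n\in K$, $v_n\in M(X_n)$, and $a_n>0$. Put $t_n=a_1+\dots+a_n$ and, for $n<n'$,

$$\Delta(n,n')=\max_{n<l\le n'}a_l+\max_{n<l\le n'}\Big\|\sum_{i=n+1}^la_iU_i\Big\| .$$

### 4.1. A pathwise bound

The first statement makes no probabilistic assumption.

**Proposition 4.1.**

(i) *For a Lyapunov pair $(V,W)$, there are $C$ and $\theta\in(0,1]$ such that every sequence (1) satisfies, whenever $0<t_{n'}-t_n\le2$,*

$$V(X_{n'})-V(X_n)+\sum_{l=n}^{n'-1}a_{l+1}W(X_l)\le C\Delta(n,n')^\theta.\tag{7}$$

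(ii) *For an exponential Lyapunov function $V$ of rate $\lambda$, there are likewise $C$ and $\theta$ such that*

$$V(X_{n'})\le e^{-\lambda(t_{n'}-t_n)}V(X_n)+C\Delta(n,n')^\theta.\tag{8}$$

*Proof.* Since $V$ and $W$ are bounded on $K$, we may assume that $\Delta=\Delta(n,n')$ is small. Let $\mathbf y$ be affine on each $[t_l,t_{l+1}]$, with

$$\mathbf y(t_l)=X_l-\sum_{i=n+1}^la_iU_i .$$

On $(t_l,t_{l+1})$ we have $\dot{\mathbf y}=v_l$ and $\|\mathbf y-X_l\|\le R\Delta$. So $\mathbf y$ is an $R\Delta$-solution. Theorem 3.1 and the Hölder continuity of $V$ and $W$ give (7), after decreasing $\theta$.

For (ii), consider the correspondence $(x,z)\mapsto M(x)\times\{\lambda z\}$ on $K\times[1,e^{2\lambda}]$. It satisfies Hypothesis 2.1 and has the Lyapunov pair $(zV(x),0)$. Apply Theorem 3.1 to the path $(\mathbf y(t),e^{\lambda(t-t_n)})$ and conclude as before. □

### 4.2. Speed of convergence

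**Hypothesis 4.2.** *The steps are deterministic, with $n^\alpha a_n\to a\in(0,\infty)$ for some $\alpha\in(0,1]$. The $U_n$ are martingale differences with $\sup_n\mathsf E\|U_n\|^q<\infty$, where $q\ge2$ and $\alpha/2>(1-\alpha)/q$.*

Fix $\beta$ with $0<\beta<\alpha/2-(1-\alpha)/q$. For time averages of bounded variables, $\alpha=a=1$ and any $\beta<1/2$ will do.

Let $n_j=\min\{n:t_n\ge j\}$ and $\Delta_j=\Delta(n_j,n_{j+1})$, for large $j$. Then $t_{n_{j+1}}-t_{n_j}\to1$. If $\alpha=1$, then $n_{j+1}/n_j\to e^{1/a}$. If $\alpha<1$, then $n_{j+1}/n_j\to1$ and $n_j$ is of order $j^{1/(1-\alpha)}$.

**Lemma 4.3.** *Under Hypothesis 4.2, $\mathsf E\Delta_j^q\le Cn_j^{-\alpha q/2}$, and $\Delta_j=O(n_j^{-\beta})$ almost surely.*

*Proof.* The sum of the $a_i^2$ over $n_j<i\le n_{j+1}$ is $O(n_j^{-\alpha})$. The inequalities of Burkholder and Minkowski give the moment bound. Hence $\mathsf P(\Delta_j>n_j^{-\beta})\le Cn_j^{-q(\alpha/2-\beta)}$. This is summable because $q(\alpha/2-\beta)>1-\alpha$. □

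**Theorem 4.4.** *Assume Hypothesis 4.2.*

(i) *If $V$ is an exponential Lyapunov function, there is $\gamma>0$ such that*

$$V(X_n)=O(n^{-\gamma})\ \text{ a.s.}\qquad\text{and}\qquad\mathsf EV(X_n)\le Cn^{-\gamma}.$$

*The constants $C$ and $\gamma$ depend only on $M$, $V$, the steps, and the moment assumption.*

(ii) *If $(V,W)$ is a Lyapunov pair with $W\ge0$, and $\alpha<1$, there is $\gamma>0$ such that*

$$\frac1{t_n}\sum_{l<n}a_{l+1}W(X_l)=O(n^{-\gamma})\quad\text{a.s.}$$

*Proof.* (i) Take $0<\gamma\le\theta\beta$, with also $\gamma<\lambda a$ if $\alpha=1$. By (8), the numbers $u_j=n_j^\gamma V(X_{n_j})$ satisfy

$$u_{j+1}\le(n_{j+1}/n_j)^\gamma\big(e^{-\lambda+o(1)}u_j+Cn_j^\gamma\Delta_j^\theta\big).$$

The coefficient of $u_j$ tends to a limit smaller than 1. By Lemma 4.3, $n_j^\gamma\Delta_j^\theta$ is bounded almost surely and in mean. So is $u_j$. For $n_j\le n\le n_{j+1}$, use $V(X_n)\le V(X_{n_j})+C\Delta_j^\theta$.

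(ii) Summing (7) over the blocks bounds the sum by $C+C\sum_{j\le t_n}\Delta_j^\theta$. This is almost surely $O(t_n^{1-\kappa})$ for some $\kappa\in(0,1)$, and $t_n$ is of order $n^{1-\alpha}$. □

### 4.3. Convergence to a subset

Property 4 of BHS II requires $V$ to decrease strictly outside a set whose image under $V$ has empty interior. For tame data and steps of order $1/n$, neither condition is needed for $V$ to be constant on the limit set.

**Theorem 4.5.** *Assume Hypothesis 4.2 with $\alpha=1$. Almost surely, for all Lyapunov pairs $(V,W)$ with $W\ge0$, the sequence $V(X_n)$ converges and $\sum_na_{n+1}W(X_n)<\infty$.*

*In particular, the limit set of $\{X_n\}$ lies in a single level set of each continuous tame function that is nonincreasing along the solutions of (2).*

*Proof.* The $n_j$ grow geometrically. By Lemma 4.3, almost surely $\sum_j\Delta_j^\theta<\infty$ for all $\theta>0$. For $n_j\le n<n'$, summing (7) gives

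$$V(X_{n'})-V(X_n)+\sum_{l=n}^{n'-1}a_{l+1}W(X_l)\le C\sum_{i\ge j}\Delta_i^\theta .$$

The series in the statement is therefore finite. Since the right-hand side tends to zero with $j$, we also get $\limsup V(X_n)\le\liminf V(X_n)$. □

**Corollary 4.6.** *Under the same hypothesis, suppose that a continuous tame $V$ satisfies $\|\mathbf x(t)-\mathbf x(0)\|\le V(\mathbf x(0))-V(\mathbf x(t))$ along solutions, for $t\ge0$. Then $X_n$ converges almost surely.*

*Proof.* Apply Theorem 4.5 to $V$ and to the functions $V(x)+x_i$. □

**Remark.** Theorem 4.5 does not follow from chain transitivity. Let $M(x)=\operatorname{Sgn}(-x_2)\times\operatorname{Sgn}(x_1)$ on a ball $\{|x_1|+|x_2|\le r\}$, where $\operatorname{Sgn}(0)=[-1,1]$. The ball is filled with closed orbits and is internally chain transitive. The theorem confines the limit set of a process in this ball to a single orbit.

## 5. Applications

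### 5.1. Approachability with a nonsmooth potential

Consider a repeated game with finite sets of moves $I,L$ and vector payoffs $A_{il}$ (Blackwell [6]). Let $\bar g_n$ be the average payoff. Let $Q\ge0$ be continuous and tame, with zero set $\Gamma\neq\varnothing$. Let $N$ be a tame upper semicontinuous correspondence with compact convex values.

As in BHS II, §3.2, a strategy of player 1 is *adapted* to $N$ if, whenever $\bar g_n\notin\Gamma$, its mixed move $x$ satisfies $\sum_ix_iA_{il}\in N(\bar g_n)$ for all $l$.

**Corollary 5.1.** *Suppose that, for some $\lambda>0$, $e^{\lambda t}Q(\mathbf w(t))$ is nonincreasing along the solutions of $\dot{\mathbf w}\in N(\mathbf w)-\mathbf w$ that avoid $\Gamma$. Then there are $C,\gamma>0$ such that, for every adapted strategy and every strategy of player 2,*

$$\mathsf E\,d(\bar g_n,\Gamma)\le Cn^{-\gamma}\qquad\text{and}\qquad d(\bar g_n,\Gamma)=O(n^{-\gamma})\ \text{ a.s.}$$

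*Proof.* Let $K$ be the convex hull of the payoffs. Put $M(w)=(N(w)\cap K)-w$ on $K\setminus\Gamma$, and $M(w)=K-w$ on $K\cap\Gamma$. Hypothesis 2.1 holds, and $Q$ is an exponential Lyapunov function for this partition of $K$. The sequence $\bar g_n$ satisfies (1) with $a_n=1/n$ and bounded martingale noise. Apply Theorem 4.4(i), and then the bound $d(\cdot,\Gamma)\le CQ^\kappa$ from Property 3(ii). □

Theorem 3.6 of BHS II assumes that $Q$ is $C^1$ and gives no speed.

### 5.2. Fictitious play on convex sets

Let $K$ be compact, convex, and tame. We consider two models.

(a) *Zero-sum games.* Here $K=K_1\times K_2$, and the payoff $U$ is continuous, tame, concave in $x_1$, and convex in $x_2$. The set $\mathrm{BR}(x)$ consists of the pairs of best replies, and

$$G(x)=\max_{y_1\in K_1}U(y_1,x_2)-\min_{y_2\in K_2}U(x_1,y_2).$$

(b) *Variational inequalities.* Here $F:K\to\mathbb R^m$ is continuous, tame, and monotone, and

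$$\mathrm{BR}(x)=\arg\min_{y\in K}\langle F(x),y\rangle,\qquad G(x)=\max_{y\in K}\langle F(x),x-y\rangle .$$

**Corollary 5.2.** *In both models there are $C,\gamma>0$ with the following property. Let $X_{n+1}=X_n+(g_{n+1}-X_n)/(n+1)$, where $X_1,g_{n+1}\in K$ and the conditional mean of $g_{n+1}$ given the past lies in $\mathrm{BR}(X_n)$. Then $\mathsf EG(X_n)\le Cn^{-\gamma}$, and $G(X_n)=O(n^{-\gamma})$ almost surely.*

*Proof.* The correspondence $M(x)=\mathrm{BR}(x)-x$ satisfies Hypothesis 2.1, and $G$ is nonnegative, continuous, and tame. By Theorem 4.4, it suffices to show that $G$ is an exponential Lyapunov function of rate 1.

In model (a), Hofbauer and Sorin [15] proved that $G(\mathbf x(t))\le e^{-t}G(\mathbf x(0))$ along every solution.

In model (b), use Property 2 repeatedly to partition $K$ into manifolds on which $F$ is $C^1$. Let $\mathbf x$ be a $C^1$ solution in one of them, and put $\mathbf f=F\circ\mathbf x$. Then $G(\mathbf x)=-\langle\mathbf f,\dot{\mathbf x}\rangle$, and monotonicity gives $\langle\dot{\mathbf f},\dot{\mathbf x}\rangle\ge0$. For $t'>t$, test the maximum defining $G(\mathbf x(t))$ with $y=\mathbf x(t')+\dot{\mathbf x}(t')$. This yields

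$$G(\mathbf x(t'))-G(\mathbf x(t))\le-\langle\mathbf f(t')-\mathbf f(t),\dot{\mathbf x}(t')\rangle+\langle\mathbf f(t),\mathbf x(t')-\mathbf x(t)\rangle .$$

So the upper right derivative of the continuous function $G(\mathbf x)$ is at most $-G(\mathbf x)$. □

For tame data, case (b) answers the question on speed raised in [16]. It needs no curvature of $K$, no smoothness or strong monotonicity of $F$, and no rule for breaking ties.

## 6. The polyhedral case: Exact exponents

We now consider

$$\dot{\mathbf x}\in N(\mathbf x)-\mathbf x.\tag{9}$$

**Hypothesis 6.1.** *The set $K\subset\mathbb R^d$ is a triangulated convex polytope of dimension $d\ge3$. The correspondence $N$ is upper semicontinuous and equals a nonempty polytope $N_\sigma\subset K$ on the relative interior of each simplex $\sigma$. The function $V\ge0$ is affine on each simplex, and $e^tV(\mathbf x(t))$ is nonincreasing along the solutions of (9).*

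Any finite polyhedral subdivision can be refined into a triangulation. Thus fictitious play in a matrix game is an example, with $V$ the duality gap.

An *averaging process* is a sequence $X_n=(g_1+\dots+g_n)/n$, where the $g_n\in K$ are adapted to a filtration $\{\mathcal F_n\}$ and

$$y_{n+1}=\mathsf E(g_{n+1}\mid\mathcal F_n)\in N(X_n).$$

It is *noiseless* if $g_{n+1}=y_{n+1}$ for all $n\ge1$.

**Theorem 6.2.** *Under Hypothesis 6.1 there is a constant $C$ such that, for all $n\ge2$:*

(i) *every noiseless averaging process satisfies $V(X_n)\le Cn^{-1/(d-1)}$;*

(ii) *every averaging process satisfies $V(X_n)\le C(\log n/n)^{1/d}$ with probability at least $1-n^{-2}$.*

*Both exponents are optimal:*

(iii) *for each $d\ge3$, some system satisfying Hypothesis 6.1 has a noiseless averaging process with $\liminf n^{1/(d-1)}V(X_n)>0$, and an averaging process with $\limsup n^{1/d}V(X_n)>0$ almost surely.*

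A direct induction on the codimension gives the exponents $1/d$ and $1/(d+1)$, the first being Shapiro's. A planar argument, in Lemmas 6.5 and 6.6, saves one dimension.

### 6.1. Reduction

We identify a simplex with its set of vertices and write $\sigma p$ for $\sigma\cup\{p\}$. Let $P$ be the total number of vertices. By upper semicontinuity, $N_{\sigma'}\subset N_\sigma$ when $\sigma\subset\sigma'$.

**Lemma 6.3.** *For each simplex $\sigma$ there is an affine function $\ell_\sigma$ on $\mathbb R^d$ with $\ell_\sigma=V$ on $\sigma$ and $\ell_\sigma\le0$ on $N_\sigma$.*

*Proof.* Let $V_\sigma$ be an affine extension of $V|_\sigma$. Write the affine hull of $\sigma$ as $\{A=0\}$, with $A$ an affine map. Take $y\in N_\sigma$ with $A(y)=0$, and $x$ in the relative interior of $\sigma$. For small $t$, the path $\mathbf x(t)=y+e^{-t}(x-y)$ solves (9), and

$$e^tV(\mathbf x(t))=V(x)+(e^t-1)V_\sigma(y).$$

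Hence $V_\sigma\le0$ on $N_\sigma\cap\{A=0\}$. Linear programming duality, or strict separation if this set is empty, gives $\mu$ such that $V_\sigma+\langle\mu,A\rangle\le0$ on $N_\sigma$. □

Interpolate $nX_n$ linearly, starting from $0$ at time $0$, and write the result as $tX(t)$, with $X(t)\in K$. Let $b_p(t)$ be $t$ times the barycentric coordinate of $X(t)$ at the vertex $p$. This is a continuous piecewise linear function of $(tX(t),t)$. So there is a constant $L\ge1$ with

$$\sum_pb_p(t)=t,\qquad\sum_p|b_p(t)-b_p(s)|\le L|t-s|.$$

Put $w(t)=tV(X(t))$, and call $w(t)-w(s)$ the *gain* on $[s,t]$. For each simplex $\sigma$, define $\varphi_\sigma=V-\ell_\sigma$ and

$$r_\sigma(t)=\sum_{p\notin\sigma}b_p(t),\qquad f_\sigma(t)=w(t)-t\,\ell_\sigma(X(t))=\sum_{p\notin\sigma}\varphi_\sigma(p)\,b_p(t).$$

Thus $|f_\sigma|\le Cr_\sigma$.

Given $H\ge1$, put $h_j(T)=H^{1/j}T^{1-1/j}$ for $T\ge H$. These numbers lie in $[H,T]$ and are nondecreasing in $j$. Moreover,

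$$h=h_{j+1}(T)\quad\Longrightarrow\quad(T/h)\,h_j(h)=h.\tag{10}$$

Let $\xi(t)$ interpolate the partial sums of the $g_i-y_i$, with $y_1=g_1$. Fix a horizon $n$. All time intervals below lie in $[0,n]$, and we assume that on $[0,n]$

$$\|\xi(t)-\xi(s)\|\le h_\nu(T)\qquad\text{whenever }T\ge H\text{ and }|t-s|\le T.\tag{11}$$

For a noiseless process, (11) holds with $\nu=H=1$. In general, Azuma's inequality and a union bound over pairs of stages show that it holds with $\nu=2$ and $H=C\log n$, with probability at least $1-n^{-2}$. From now on the argument is pathwise, and constants depend only on the data in Hypothesis 6.1.

An interval is *$\sigma$-deep* if $b_p>L$ on it for every $p\in\sigma$. If $t$ belongs to such an interval and $i=\lfloor t\rfloor$, then $b_p(i)>0$ for all $p\in\sigma$. Hence $y_{i+1}\in N_\sigma$ and $\ell_\sigma(y_{i+1})\le0$. The derivative of $t\,\ell_\sigma(X(t))$ on $(i,i+1)$ is $\ell_\sigma(g_{i+1})$. By (11), on a $\sigma$-deep interval $[s,t]$ of length at most $T$,

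$$w(t)-w(s)\le f_\sigma(t)-f_\sigma(s)+Ch_\nu(T).\tag{12}$$

Say that $\sigma$ has *order $j$*, where $j\ge\nu$, if there is a constant $C$ such that, for all $T\ge H$, every $\sigma$-deep interval of length at most $T$ has gain at most $Ch_j(T)$.

To check this, put $h=h_j(T)$ and choose any constant $\Lambda$. By (12), the gain between the first and last times at which $|f_\sigma|\le\Lambda h$ is at most $(2\Lambda+C)h$. It therefore suffices to bound the gain on intervals $J$ such that

$$J\text{ is }\sigma\text{-deep},\qquad|J|\le T,\qquad|f_\sigma|\ge\Lambda h\ \text{ on }J.\tag{13}$$

On such an interval $r_\sigma\ge c\Lambda h$. We shall also use that, since $h\ge1$,

$$b_p(t)\ge3Lh\quad\Longrightarrow\quad b_p>L\ \text{ on }[t,t+h].\tag{14}$$

### 6.2. Upper bounds

**Lemma 6.4.**

(i) *Simplices of codimension 0 or 1 have order $\nu$.*

(ii) *If all simplices $\sigma p$ with $p\notin\sigma$ have order $j$, then $\sigma$ has order $j+1$.*

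*Proof.* (i) In codimension 0, $f_\sigma$ vanishes on $\sigma$-deep intervals, and (12) applies. In codimension 1, take $J$ as in (13) with $\Lambda$ large. At each time exactly one $p\notin\sigma$ has $b_p>0$, and $b_p=r_\sigma>L$. By continuity $p$ is the same throughout $J$. So $J$ is deep for a simplex of codimension 0.

(ii) Take $h=h_{j+1}(T)$ and $J$ as in (13). For large $\Lambda$, at each time some $p\notin\sigma$ has $b_p\ge3Lh$. Cut $J$ into at most $2T/h$ windows of length at most $h$. By (14), each is $\sigma p$-deep for some $p$. By (10), the gain is at most $C(T/h)h_j(h)=Ch$. □

In particular, a simplex $\sigma$ of codimension 2 has order $\nu+1$. Its *link* is the graph whose vertices are the $p\notin\sigma$ such that $\sigma p$ is a simplex, and whose edges are the pairs $\{p,p'\}$ such that $\sigma pp'$ is a simplex. Since $K$ is a convex polytope, the link is a path or a cycle. Call $\sigma$ *definite* if $\varphi_\sigma$ is positive at all vertices of the link, or negative at all of them.

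**Lemma 6.5.** *A simplex $\sigma$ of codimension 2 that is not definite has order $\nu$.*

*Proof.* Take $h=h_\nu(T)$ and $J$ as in (13), with $\Lambda$ so large that $r_\sigma\ge10L$ on $J$. The constants $C,c$ in this proof do not depend on $\Lambda$. At each time of $J$, at most two vertices outside $\sigma$ have $b_p>0$. If there are two, they form an edge of the link.

*A walk on the link.* Let $u_0=\min J$, and choose $p_0\notin\sigma$ with $b_{p_0}(u_0)\ge r_\sigma(u_0)/2$. Given $u_i$ and $p_i$, let $u_{i+1}$ be the first later time of $J$ at which $b_{p_i}=2L$, if there is one. Let $p_{i+1}$ be the other vertex outside $\sigma$ whose coordinate is positive at that time. That coordinate equals $r_\sigma-2L\ge8L$, so the construction stops after finitely many steps.

The times $u_i$ cut $J$ into pieces. The piece starting at $u_i$ is $\sigma p_i$-deep, so each of its subintervals has gain at most $Ch$, by Lemma 6.4(i). Set aside the first and last pieces. We call each remaining piece $[u_i,u_{i+1}]$ a *move* from $p_i$ to $p_{i+1}$.

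For $i\ge1$,

$$f_\sigma(u_i)=\varphi_\sigma(p_i)\,b_{p_i}(u_i)+2L\,\varphi_\sigma(p_{i-1}).$$

For large $\Lambda$, it follows that $\varphi_\sigma(p_i)$ is nonzero and has the sign of $f_\sigma$, which is constant on $J$. As $\sigma$ is not definite, the walk $p_1,p_2,\dots$ misses some vertex of the link. It thus runs on a path, and successive moves along a given edge alternate in direction.

*Flat edges.* Call an edge $\{p,p'\}$ *flat* if $\ell_{\sigma p}=\ell_{\sigma p'}$. During a run of consecutive moves along flat edges, one and the same affine function $\ell$ is nonpositive at all the conditional means $y_l$ used. At both ends of the run, $|w(t)-t\,\ell(X(t))|\le C$, because $r_{\sigma p_i}(u_i)=2L$. By (11), the whole run has gain at most $Ch$.

*Other edges.* If $\{p,p'\}$ is not flat, then $\ell_{\sigma p}$ and $\ell_{\sigma p'}$ do not both agree with $V$ on the $d$-simplex $\sigma pp'$. Name the vertices so that $\kappa=\varphi_{\sigma p}(p')\ne0$.

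Consider a move $[u_i,u_{i+1}]$ along this edge, and let $s$ be its last time with $b_{p_{i+1}}\le2L$. On $[s,u_{i+1}]$, both $b_p$ and $b_{p'}$ are at least $2L$. This interval is therefore $\sigma p$-deep, and $f_{\sigma p}=\kappa b_{p'}$ on it. In a move from $p$ to $p'$, the coordinate $b_{p'}$ goes from $2L$ to $r_\sigma(u_{i+1})-2L$. In a move from $p'$ to $p$, it goes from $r_\sigma(s)-2L$ to $2L$.

By (12), one of the two directions is *losing*: every move in that direction has gain at most $Ch-c\Lambda h$.

*Counting.* Suppose that there are $k$ moves along edges that are not flat. The link has at most $P$ edges and directions alternate, so at least $(k-P)/2$ of these moves are losing. There are at most $k+1$ runs of flat moves. The gain on $J$ is thus at most

$$C(k+1)h-c\Lambda h\,(k-P)^+/2 .$$

For $\Lambda\ge2C/c$, this is at most $C(P+1)h$. □

**Lemma 6.6.** *A simplex $\sigma$ of codimension 3 has order $\nu+1$.*

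*Proof.* Take $h=h_{\nu+1}(T)$ and $\Lambda_0=3LP$. A constant $\Lambda_1\ge\Lambda_0+L$ will be fixed below. Take $J$ as in (13), with $\Lambda$ so large that $r_\sigma\ge3\Lambda_1h$ on $J$.

Let $\sigma p$ be definite. A *visit* to $\sigma p$ is a connected component of $\{t\in J:r_{\sigma p}(t)<\Lambda_1h\}$ on which $r_{\sigma p}$ takes a value below $\Lambda_0h$. On the closure of a visit,

$$b_p=r_\sigma-r_{\sigma p}\ge2\Lambda_1h .$$

Hence this closure is $\sigma p$-deep, and visits to different simplices are disjoint. Every subinterval of it has gain at most $Ch$, since $\sigma p$ has order $\nu+1$. This takes care of the visits that contain an endpoint of $J$, of which there are at most two.

Any other visit begins and ends with $r_{\sigma p}=\Lambda_1h$, so it lasts at least $h$. Split it at a time when $r_{\sigma p}<\Lambda_0h$. By definiteness, $f_{\sigma p}$ does not change sign and $c\,r_{\sigma p}\le|f_{\sigma p}|\le C\,r_{\sigma p}$. Thus $f_{\sigma p}$ drops by at least $(c\Lambda_1-C\Lambda_0)h$ on one of the two parts: the first if $f_{\sigma p}\ge0$, the second if $f_{\sigma p}\le0$. Apply (12) to that part and the bound $Ch$ to the other. For $\Lambda_1$ large, the visit has nonpositive gain.

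The rest of $J$ consists of at most $3+T/h$ closed intervals. Cut them into at most $5T/h$ windows of length at most $h$. At the start of a window, some $p\notin\sigma$ has $b_p\ge3Lh$. There are two cases.

- If $\sigma p$ is not definite, the window is $\sigma p$-deep by (14), and $\sigma p$ has order $\nu$ by Lemma 6.5.
- If $\sigma p$ is definite, then $r_{\sigma p}\ge\Lambda_0h$ at that time, which lies in no visit. So some $p'\notin\sigma p$ has $b_{p'}\ge3Lh$. The window is $\sigma pp'$-deep, and $\sigma pp'$ has order $\nu$ by Lemma 6.4(i).

By (10), the windows have total gain at most $C(T/h)h_\nu(h)=Ch$. □

*Proof of Theorem 6.2(i) and (ii).* By Lemmas 6.6 and 6.4(ii), every vertex has order $j=\nu+d-2\ge2$.

Let $t_*=\max(H,4PL)$. At any time $t\ge t_*$, some vertex $p$ has $b_p(t)\ge t/P$. The interval $[t,\,t+t/(2PL)]\cap[0,n]$ is then $\{p\}$-deep, and its gain is at most $Ch_j(t)$. If $n\ge t_*$, cover $[t_*,n]$ by consecutive intervals of this form and sum the geometric series. Since $w(t_*)\le CH$, we get $w(n)\le Ch_j(n)$, that is,

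$$V(X_n)\le C(H/n)^{1/(\nu+d-2)} .$$

For $n<t_*$, this holds because $V$ is bounded. Take $\nu=H=1$ for (i), and $\nu=2$, $H=C\log n$ for (ii). □

### 6.3. Lower bounds

*Proof of Theorem 6.2(iii).* Let $k=d-1$ and $K=[-1,1]^d$, with coordinates $(x_0,x_1,\dots,x_k)$ and basis $e_0,\dots,e_k$. Let $N(x)$ be the convex hull of the following vectors:

- $e_0$ and $-e_0$, for every $x$;
- $e_1$, if $x_0=x_1=0$;
- $e_j-e_{j-1}$, for each $j\in\{2,\dots,k\}$ such that $|x_j|\le x_0$.

Let $V(x)=|x_1+\dots+x_k|$. The conditions above define closed polyhedral cones. So only the Lyapunov inequality in Hypothesis 6.1 needs checking.

Along a solution put $z_j=x_1+\dots+x_j$. Then $\dot z_k+z_k=\chi$, where $\chi(t)\ge0$ is the weight given to $e_1$. Suppose that $\chi(t)>0$. Then $x_0=x_1=0$. Let $j$ be the largest index with $x_1=\dots=x_j=0$. If $j<k$, the vector $e_{j+1}-e_j$ is unavailable. In all cases, $z_j(t)=0$ and $\dot z_j(t)=\chi(t)>0$. A function has only countably many zeros at which its derivative is nonzero. So $\chi=0$ almost everywhere, and $e^tV(\mathbf x(t))$ is constant.

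We now describe the processes through the sums $s=nX_n$, starting from $0$. The vectors available at $X_n$ are given by the same conditions on $s$. Regard $s_0$ as a clock and $s_1,\dots,s_k$ as counters, all nonnegative integers. Let $\nu=1$ in the noiseless case and $\nu=2$ otherwise, and put

$$\beta_j=1-\frac1{j+\nu-1},\qquad\text{so that}\qquad\beta_{j+1}=\frac1{2-\beta_j}.$$

*Claim.* Let $r\ge1$, and let $q\le\lceil r^{\beta_j}\rceil$ be a positive integer. From any state $s$ with $s_0=\dots=s_j=0$, the process can be brought to $s+qe_j$ in expected time $O(r)$.

For $j=1$ and $\nu=1$, we have $q=1$, and the step $e_1$ suffices. For $j=1$ and $\nu=2$, play $e_1$ when $s_1=0$, and play $\pm e_1$ with equal probabilities otherwise. The latter step has mean $0\in N(x)$. This reflected random walk reaches $q$ in expected time $q^2\le4r$.

Assume the claim for some $j<k$. When $s_0=\dots=s_j=0$ and $s_{j+1}=r-1$, perform the following cycle:

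1. Put $\lceil r^{\beta_j}\rceil$ units into counter $j$.
2. Raise the clock to $2r$.
3. Move these units to counter $j+1$, using $e_{j+1}-e_j$.
4. Lower the clock to $0$.

The cycle takes expected time $O(r)$. Repeat it. At most $O(2^{i(1-\beta_j)})$ cycles start with $r\in[2^i,2^{i+1})$. So $s_{j+1}$ reaches $q$ in expected time $O(q^{2-\beta_j})=O(q^{1/\beta_{j+1}})$. Using fewer units in the last cycle makes the final value exactly $q$. This proves the claim for $j+1$.

Finally, repeat forever the cycles that fill counter $k$. Then $s_k$ is nondecreasing, $V(X_n)\ge s_k/n$, and the time $T_q$ at which $s_k$ reaches $q$ satisfies $\mathsf ET_q\le Cq^{1/\beta_k}$.

If $\nu=1$, the process is deterministic and $1-\beta_k=1/(d-1)$, which gives the first assertion. If $\nu=2$, then $1-\beta_k=1/d$. By Fatou's lemma, $\liminf_qT_q\,q^{-1/\beta_k}<\infty$ almost surely, which gives the second. □

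## 7. Two counterexamples

### 7.1. Exponential stability is not enough

BHS II, §3.2, observes that Blackwell's polynomial speed corresponds to exponential decay in the time scale $t=\log n$. This correspondence fails in general, even for a semialgebraic inclusion in the plane.

**Proposition 7.1.** *There is a semialgebraic upper semicontinuous correspondence $N$ from $[-2,2]^2$ to itself, with nonempty compact convex values, with the following two properties. All solutions of (9) satisfy $\|\mathbf x(t)\|_1\le2e^{-t}\|\mathbf x(0)\|_1$. Some noiseless averaging process satisfies $\|X_n\|_1\ge c/\log n$ for all $n\ge2$.*

*Proof.* To the four closed quadrants, in the usual order, attach the vectors

$$v^1(x)=\frac{x_2}{x_1+x_2}(-1,1),\qquad v^2=(-1,-1),\qquad v^3=(1,-1),\qquad v^4=(2,1).$$

For $x\ne0$, let $N(x)$ be the convex hull of $0$ and of the vectors attached to the quadrants containing $x$. Let $N(0)$ be the convex hull of $(-1,1),v^2,v^3,v^4$. The graph of $N$ is closed and semialgebraic.

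Given a solution, put $\mathbf s=e^t\mathbf x$, so that $\dot{\mathbf s}\in e^tN(\mathbf x)$. Consider an interval on which $\mathbf s\ne0$. The polar angle of $\mathbf s$ is nondecreasing. On a half-axis the only tangent element of $N$ is $0$, so $\dot{\mathbf s}=0$ at almost all times spent there. The norm $\|\mathbf s\|_1$ is conserved in the first three quadrants, and $|s_1|+2|s_2|$ is conserved in the fourth.

In the open first quadrant, $\dot s_2\le e^ts_2/\|\mathbf s\|_1$. By Gronwall's lemma, $\mathbf s$ cannot leave the positive horizontal axis. It therefore crosses the fourth quadrant at most once, and $\|\mathbf s\|_1$ grows by a factor at most 2. This bound also prevents a solution from leaving the origin. The first property follows.

Now let $nX_n=(r,0)$, with $r$ a positive integer. The step $v^4$ leads to $(r+2,1)$. Each subsequent step $v^1$ multiplies the second coordinate by $1+1/(r+3)$. Shortening the last such step, we reach $(0,r+3)$ in $O(r\log r)$ stages. Then $r+3$ steps of each of $v^2,v^3,v^4$ lead to $(2r+6,0)$.

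Start from $X_1=(1,0)$ and repeat. During the turn that begins at $(r,0)$, we have $\|nX_n\|_1\ge r$ and $r/2\le n\le Cr\log(r+1)$. The second property follows. □

This inclusion has a smooth Lyapunov function, by the converse theorem of Clarke et al. [9]. By Theorem 4.4 and Property 3(ii), it has no tame exponential Lyapunov function that vanishes only at the origin.

### 7.2. A tame Lyapunov function is not enough

Let $\omega:[0,1/2]\to[0,1]$ be continuous and nondecreasing, with $\omega(0)=0$. On $[-1/2,1/2]\times[-1,1]$, put

$$M(x)=\operatorname{Sgn}(-x_1)\times\{\omega(|x_1|)-x_2\},\qquad V(x)=2|x_1|+|x_2| .$$

Where $x_1\ne0$, we have $\dot V\le-1-|x_2|\le-V$. At almost all times with $x_1=0$, we have $\dot V=-V$.

Run (1) from $X_2=0$ with $a_n=1/n$ and no noise, always choosing a first velocity component of modulus 1. The sequence stays in the rectangle. For $i<n$, one of $X_i,X_{i+1}$ has first coordinate at least $1/(2n)$ in modulus. The second coordinate of $X_n$ equals $\frac1n\sum_{2\le i<n}\omega(|X_{i,1}|)$. Hence, for large $n$,

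$$V(X_n)\ge c\,\omega(1/(2n)).$$

The choice $\omega(r)=1/(1+\log(1/r))$ shows that Theorem 4.4 fails if $M$ is merely definable in the o-minimal structure generated by the exponential. The choice $\omega(r)=r^{1/k}$ shows that, outside the polyhedral case, the exponent $\gamma$ has no lower bound in terms of the dimension alone.

## 8. Concluding remarks

For tame data, the method of BHS II is quantitative: the inequality that proves convergence also gives a polynomial speed, uniformly over the behavior of the opponents. Since Proposition 4.1 is pathwise, it applies as well to biased or Markovian perturbations, as soon as $\Delta$ can be estimated.

Two points are not settled here. The exponent in Theorem 3.1 is not explicit, and it would be useful to bound it in terms of the dimension and the degrees of the data. We also do not know whether the logarithmic factor in Theorem 6.2(ii) can be reduced.

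## References

[1] Abernethy, J., J. Lazarsfeld, A. Wibisono. 2026. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768.

[2] Barles, G., E. Chasseigne. 2015. (Almost) everything you always wanted to know about deterministic control problems in stratified domains. *Netw. Heterog. Media* **10** 809–836.

[3] Benaïm, M. 1999. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII, Lecture Notes in Mathematics*, Vol. 1709. Springer, 1–68.

[4] Benaïm, M., J. Hofbauer, S. Sorin. 2005. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* **44** 328–348.

[5] Benaïm, M., J. Hofbauer, S. Sorin. 2006. Stochastic approximations and differential inclusions, Part II: Applications. *Math. Oper. Res.* **31** 673–695.

[6] Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* **6** 1–8.

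[7] Bressan, A., Y. Hong. 2007. Optimal control problems on stratified domains. *Netw. Heterog. Media* **2** 313–331.

[8] Chzhen, E., S. Schechtman. 2026. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060.

[9] Clarke, F. H., Yu. S. Ledyaev, R. J. Stern. 1998. Asymptotic stability and smooth Lyapunov functions. *J. Differential Equations* **149** 69–114.

[10] Daskalakis, C., Q. Pan. 2014. A counter-example to Karlin's strong conjecture for fictitious play. *Proc. 55th IEEE Sympos. Foundations Comput. Sci.*, 11–20.

[11] Davis, D., D. Drusvyatskiy, S. Kakade, J. D. Lee. 2020. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* **20** 119–154.

[12] van den Dries, L. 1998. *Tame Topology and O-minimal Structures*. Cambridge University Press.

[13] van den Dries, L., C. Miller. 1996. Geometric categories and o-minimal structures. *Duke Math. J.* **84** 497–540.

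[14] Harks, T. 2026. Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127.

[15] Hofbauer, J., S. Sorin. 2006. Best response dynamics for continuous zero-sum games. *Discrete Contin. Dyn. Syst. Ser. B* **6** 215–224.

[16] Hough, M. 2026. Convergence of the Frank-Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104.

[17] Lai, L., M. Song. 2025. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868.

[18] Robinson, J. 1951. An iterative method of solving a game. *Ann. Math.* **54** 296–301.

[19] Shapiro, H. N. 1958. Note on a computation method in the theory of games. *Comm. Pure Appl. Math.* **11** 587–593.
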